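# Regularized Multivariate Functional Principal Component Analysis over the Whole Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Functional Principal Component Analysis (MFPCA) describes a vector of curves through the eigenfunctions of its covariance operator. With $n$ fully observed curves, the $k$th sample Principal Component (PC) has squared error of order $k^2/n$. This is the accepted optimal rate. It suggests that only $o(\sqrt n)$ PCs can be learned and that regularization cannot improve the order of the error. This paper shows that both conclusions fail for Gaussian curves of Brownian roughness whose covariance is smooth off the diagonal. If the mixed derivative of the covariance has Sobolev order $r\ge2$ there, the minimax rate for the $k$th multivariate PC, under the usual eigengap, is $\min\{k^2/n,\ k^{2-2r}+n^{-1+1/(2r)}\}$ for all $n$ and $k$. One roughness-penalized estimator, with smoothing parameter $1/n$, attains this rate for every $k$ and is consistent simultaneously over the entire spectrum. The gain persists for noisy observations on a grid, where we obtain matching bounds over a range of indices that can extend well beyond $\sqrt n$.

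## 1 Introduction

Functional data often consist of several curves recorded on each subject, and their analysis usually begins with an expansion in functional principal components. The number of components that can be estimated reliably limits every later use of that expansion.

Roughness penalties for functional PCA go back to Rice and Silverman (1991) and Silverman (1996), with further theory by Qi and Zhao (2011). Working in the multivariate framework of Happ and Greven (2018), Haghbin, Zhao and Maadooliat (2023) proposed regularized MFPCA (ReMFPCA), which has one smoothing parameter per variable. They proved consistency of each fixed component, reported gains in simulations, and noted the cost of tuning. Their work raises a basic question: how much can regularization gain over ordinary MFPCA?

Existing theory points to no gain in rate for fully observed curves. The benchmark for the $k$th eigenfunction is $k^2/n$ (Hall and Horowitz, 2007; Wahl, 2022). For discrete observations and growing $k$, Zhou, Wei and Yao (2025) obtained upper bounds, and Yan and Yao (2026) obtained minimax rates, which are never below $k^2/n$. The lower bounds rotate neighbouring eigenfunctions into each other. The classes used there allow such rotations because they constrain eigenvalues and eigenfunctions separately.

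Another standard assumption is that the covariance is smooth on each side of the diagonal and has a kink along it (Sacks and Ylvisaker, 1966). Mohammadi and Panaretos (2024) used smoothness on a triangle for covariance estimation, and Holzmann and Wilk (2026) derived optimal rates from it for fixed $k$. Chen and Sanz-Alonso (2024) estimated related precision operators in relative error. A relative error $\epsilon$, however, separates neighbouring eigenvalues at best up to $k$ of order $1/\epsilon$.

We show that, for Gaussian curves with such a covariance, the minimax rate under the usual eigengap is
$$
\rho_k=\min\Big\{\frac{k^2}{n},\ k^{2-2r}+n^{-1+1/(2r)}\Big\}. \tag{1}
$$
It rises like $k^2/n$ until $k=n^{1/(2r)}$, then *falls*, and finally levels off. Its maximum over all $k$ is of order $n^{-1+1/r}$. Thus $n$ curves suffice to estimate PCs of arbitrarily high index, although their sample covariance has rank $n$. Our estimator learns the kink from the quadratic variation and applies a Silverman-type penalty to the rest of the covariance. It requires no search over smoothing parameters.

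Section 2 fixes notation, and Section 3 gives the model and the limits of sample PCs. Section 4 contains the estimator and the main theorems. Section 5 treats noisy discrete data, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminary Notations

Let $\mathbb H=L^2([0,1];\mathbb R^p)$ and $\Delta=\{(s,t):0\le t\le s\le1\}$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for $L^2$ and $\ell^2$ norms, and $H^j$ for Sobolev spaces. Fix an integer $r\ge2$.

Let $\mathbb W$ be the Hilbert space of quadruples $h=(h_\Sigma,h_V,h_b,h_K)$ with values in the $p\times p$ matrices, where $h_V$ is constant, $h_\Sigma$ and $h_V$ are symmetric, and
$$
\|h\|_{\mathbb W}^2=\|h_\Sigma\|_{H^{r+1}[0,1]}^2+|h_V|^2+\|h_b\|_{H^r[0,1]}^2+\|h_K\|_{H^r(\Delta)}^2<\infty .
$$
Put $h^\circ=(0,h_V,h_b,h_K)$, and let $\mathbb W^\circ$ be the subspace of such elements. The $L^2$ inner product of the last three components is denoted by $\langle\cdot,\cdot\rangle_0$.

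For $\theta=(\Sigma,V,b,K)\in\mathbb W$, extend $K$ across the diagonal by $K(t,s)=K(s,t)^\top$ and set
$$
c_\theta(s,t)=\int_0^{s\wedge t}\Sigma+V+\int_0^s b+\int_0^t b^\top+\int_0^s\!\!\int_0^t K . \tag{2}
$$
Every covariance kernel $c$ of class $C^{r+2}$ on $\Delta$ has this form. Taking derivatives within $\Delta$, its parameters are
$$
V=c(0,0),\quad b=\partial_1c(\cdot,0),\quad K=\partial_1\partial_2c,\quad \Sigma(t)=\partial_2c(t,t)-\partial_1c(t,t)^\top .
$$

Let $\mathbb K=\mathbb R^p\oplus\mathbb H$, and define $\mathcal J:\mathbb H\to\mathbb K$ by $\mathcal Jf=(F(0),F)$, where $F(t)=\int_t^1f$. Its adjoint is $\mathcal J^*(a,g)(t)=a+\int_0^tg$. The integral operator with kernel (2) is $\mathcal C_\theta=\mathcal J^*\Gamma_\theta\mathcal J$, where
$$
\Gamma_\theta(a,g)=\Big(Va+\int_0^1b^\top g,\ \ ba+\Sigma g+\int_0^1K(\cdot,t)g(t)\,dt\Big).
$$
The operator $\Gamma_\theta$ is self-adjoint and linear in $\theta$. If $X$ has covariance $c_\theta$, the quadratic form of $\Gamma_\theta$ is the variance of $a^\top X(0)+\int g^\top dX$ for step functions $g$.

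Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, $r$ and the bound $R$ below.

## 3 Multivariate Functional PCA

Let $X_1,\dots,X_n$, $n\ge2$, be independent centered Gaussian processes with continuous paths and $\mathbb E X_i(s)X_i(t)^\top=c_\theta(s,t)$. The class $\Theta$ consists of all $\theta$ satisfying:

- **A1.** $\|\theta\|_{\mathbb W}\le R$.
- **A2.** $\Gamma_\theta\ge R^{-1}I$ on $\mathbb K$.

A1 bounds the operator norm of $\Gamma_\theta$. Testing A2 on functions concentrated near a point gives $\Sigma(t)\ge R^{-1}I_p$. For suitable $R$, the class contains any linear diffusion $dX=A(t)X\,dt+\Sigma(t)^{1/2}dW$ with smooth coefficients, positive definite $\Sigma$ and a nondegenerate Gaussian initial value. Any independent Gaussian process with smooth covariance may be added to it. Neither stationarity nor a Markov property is assumed, and all of $\theta$ is unknown.

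Let $(\lambda_k,\psi_k)$ be the eigenpairs of $\mathcal C_\theta$, with $\lambda_1\ge\lambda_2\ge\dots>0$. Define the frequencies and their gaps by
$$
\omega_k=\lambda_k^{-1/2},\qquad \gamma_k=\min_{l\ne k}|\omega_l-\omega_k| .
$$
Comparison with $\mathcal J^*\mathcal J$, whose kernel is $(1+s\wedge t)I_p$, gives $\omega_k\asymp k$. The usual requirement that the eigengap at $\lambda_k$ be at least of order $k^{-3}$ therefore means $\gamma_k\gtrsim1$.

For unit vectors put $d^2(f,g)=1-\langle f,g\rangle^2$, which defines a metric up to sign. The next bound uses a known invariance argument (see Wahl, 2022). It holds at each individual covariance.

**Proposition 3.1.** *Let $\theta\in\Theta$, $k\le n$ and $\gamma_k>0$. The $k$th eigenfunction $\check\psi_k$ of $n^{-1}\sum_iX_i\otimes X_i$ satisfies*
$$
\mathbb E\,d^2(\check\psi_k,\psi_k)\gtrsim\min\{1,\ k^2/(n\gamma_k^2)\}.
$$

For $k>n$, neither MFPCA nor ReMFPCA has a $k$th component with a positive eigenvalue.

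## 4 Regularized Formulation

Suppose the curves are fully observed. On the dyadic grid $t_a=a2^{-j}$, write $D_aX=X(t_a)-X(t_{a-1})$. Define $\hat\Sigma$ through the quadratic covariation
$$
\int_0^t\hat\Sigma=\lim_{j\to\infty}\sum_{t_a\le t}D_aX_1\,D_aX_1^\top\qquad(t\text{ dyadic}). \tag{3}
$$
For $h\in\mathbb W^\circ$, set
$$
T(h)=\lim_{j\to\infty}\frac1n\sum_{i=1}^n\Big\{X_i(0)^\top h_VX_i(0)+\sum_aD_aX_i^\top h_b(t_a)X_i(0)+\sum_{a>a'}D_aX_i^\top h_K(t_a,t_{a'})D_{a'}X_i\Big\}. \tag{4}
$$
As in Silverman (1996), we regularize by changing the inner product:
$$
\langle h,h'\rangle_\alpha=\langle h,h'\rangle_0+\alpha\langle h,h'\rangle_{\mathbb W},\qquad \alpha=1/n .
$$
The remaining components $\hat\theta^\circ$ of the estimator $\hat\theta$ solve the normal equations of the criterion $\|h\|_\alpha^2-2T(h)$:
$$
\langle\hat\theta^\circ,h\rangle_\alpha=T(h),\qquad h\in\mathbb W^\circ. \tag{5}
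$$
Let $\hat\lambda_k=\hat\omega_k^{-2}$ be the $k$th largest positive eigenvalue of $\mathcal C_{\hat\theta}$, with unit eigenfunction $\hat\psi_k$. If there is no such eigenvalue, set $\hat\omega_k=\infty$ and take any unit vector.

### 4.1 Existence of Solutions

**Theorem 4.1.** *Let $\theta\in\Theta$. The limits (3) and (4) exist almost surely, and $\hat\Sigma=\Sigma$. There is a random element $\hat\theta^\circ$ of $\mathbb W^\circ$ satisfying (5) almost surely for each $h$. Moreover, $\mathbb E\|\hat\theta-\theta\|_{\mathbb W}^2\lesssim n$ and*
$$
\mathbb E\langle\hat\theta-\theta,h\rangle_\alpha^2\lesssim\|h\|_\alpha^2/n,\qquad h\in\mathbb W^\circ. \tag{6}
$$

The assertion about $\hat\Sigma$ is a version of the theorem of Baxter (1956). Inequality (6) expresses the familiar fact that one regularized estimator serves all linear functionals at once (see Li, 1982).

### 4.2 Consistency and Minimax Results

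A multivariate spectrum can interleave several sequences, so its gaps may be arbitrarily small. We therefore begin with a loss that needs no gap assumption:
$$
L_k=\min\{1,(\hat\omega_k-\omega_k)^2\}+\sum_{l\ge1}\min\{1,(\omega_l-\omega_k)^2\}\langle\hat\psi_k,\psi_l\rangle^2 .
$$

**Theorem 4.2.** *For all $\theta\in\Theta$, $n\ge2$ and $k\ge1$, with $\rho_k$ as in (1),*
$$
\mathbb EL_k\lesssim\rho_k,\qquad\text{and}\qquad \mathbb E\sup_{k\ge1}L_k\lesssim n^{-1+1/r}\log^2n .
$$

Since $L_k\ge\min(1,\gamma_k^2)\,d^2(\hat\psi_k,\psi_k)$, the following is immediate.

**Corollary 4.1.** *If $0<\gamma\le1$ and $\gamma_k\ge\gamma$, then $\mathbb E\,d^2(\hat\psi_k,\psi_k)\lesssim\min\{1,\rho_k/\gamma^2\}$. In addition,*
$$
\mathbb E\sup_{k:\,\gamma_k\ge\gamma}d^2(\hat\psi_k,\psi_k)\lesssim\gamma^{-2}n^{-1+1/r}\log^2n .
$$

The first bound is optimal jointly in $n$, $k$ and $\gamma$.

**Theorem 4.3.** *Let $p\ge2$. There are constants $R_0$ and $\gamma_0\in(0,1]$, depending only on $p$ and $r$, such that for $R\ge R_0$, $0<\gamma\le\gamma_0$ and all $n,k$,*
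$$
\inf_{\tilde\psi}\ \sup_{\theta\in\Theta:\ \gamma_k\ge\gamma}\mathbb E\,d^2(\tilde\psi,\psi_k)\asymp\min\{1,\rho_k/\gamma^2\}.
$$
*The infimum is over all estimators of unit norm.*

The floor $n^{-1+1/(2r)}$ comes from a jump of $K$ across the diagonal, that is, from one variable leading another at short lags. Symmetry rules out such a jump when $p=1$. The upper bounds hold for $p=1$ too, but we do not claim that they are then sharp.

The upper bounds also cover curves known to start at zero, such as Brownian motion. One deletes $V$, $b$ and the summand $\mathbb R^p$ of $\mathbb K$ from the definitions and proofs.

## 5 Implementation Strategy

In practice one observes
$$
Y_{ij}=X_i(j/m)+\varepsilon_{ij},\qquad j=1,\dots,m .
$$
The errors are independent centered Gaussian vectors, independent of the curves. Their covariance matrices are unknown and at most $\tau^2I_p$, for a given $\tau\in[0,1]$.

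Put $q=\max\{1,\lceil\tau\sqrt m\rceil\}$, $w=q/m$ and $M=\lfloor m/q\rfloor$, so that $M\asymp1/w\asymp\min\{m,\sqrt m/\tau\}$. For $a\le M$, let $\bar Y_{ia}$ be the mean of the $a$th block of $q$ observations. For $a<M$, let $Z_{ia}=w^{-1/2}(\bar Y_{i,a+1}-\bar Y_{ia})$. Collect in a vector $\mathbf T$ the averages over $i$ of four groups of matrices:
$$
\begin{gathered}
\bar Y_{i2}\bar Y_{i1}^\top;\qquad Z_{ia}\bar Y_{i1}^\top\ \ (a\ge2);\qquad Z_{ia}Z_{ia'}^\top\ \ (a\ge a'+2);\\
Z_{ia}(Z_{i,a-1}+Z_{ia}+Z_{i,a+1})^\top\ \ (2\le a\le M-2).
\end{gathered} \tag{7}
$$
The last sum telescopes, so the two factors of every product involve disjoint blocks. Hence $\mathbb E\mathbf T=\mathcal A\theta$ for a known linear map $\mathcal A$ that does not involve the errors. The lag correction and the block averaging come from volatility estimation (Zhou, 1996; Jacod et al., 2009).

With $\alpha=1/n$ as before, define
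$$
\hat\theta=\arg\min_{h\in\mathbb W}\big\{|\mathbf T-\mathcal Ah|^2+\alpha\|h\|_{\mathbb W}^2\big\}=\mathcal A^*(\mathcal A\mathcal A^*+\alpha I)^{-1}\mathbf T .
$$
This requires one finite linear solve. The PCs are again the eigenfunctions of $\mathcal C_{\hat\theta}$.

**Theorem 5.1.** *Let $\bar\rho_k=\rho_k+k^2/(nM)$.*

*(i) Fix $\kappa<(2r+1)/(4r+4)$. There is $M_0=M_0(r)$ such that, if $M\ge\max\{M_0,n^{1/(2r)}\}$ and $k\le(nM)^\kappa$, then $\mathbb EL_k\lesssim\bar\rho_k$ on $\Theta$. The constant also depends on $\kappa$.*

*(ii) Let the errors have covariance $\tau^2I_p$. Under the conditions of Theorem 4.3, the minimax risk based on the $Y_{ij}$ is $\gtrsim\min\{1,\bar\rho_k/\gamma^2\}$ for all $n$, $m$ and $k$.*

The minimax rate in the range of (i) is therefore $\min\{1,\bar\rho_k/\gamma^2\}$. For example, take $m=n$, $\tau=1$, $k\asymp\sqrt n$ and $\gamma_k\asymp1$. The squared error is $O(n^{-1/2})$, while the sample PC is inconsistent even when computed from exact curves.

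## 6 Conclusion

For Gaussian curves with covariance in $\Theta$, regularization changes what can be estimated. Sample PCs with gaps $\gamma_k\asymp1$ fail at $k\asymp\sqrt n$, whereas one penalized estimator is minimax optimal along the whole spectrum.

Gaussianity cannot simply be dropped. Mixing the Gaussian laws with parameters $\theta\pm h$, with weights $(1\pm t)/2$, gives covariance $\mathcal C_{\theta+th}$. The Kullback–Leibler divergence of $n$ such curves from the case $t=0$ is at most $nt^2$. Taking $h$ along the third direction in the proof of Theorem 4.3, with $M=1$, restores the lower bound $\min\{1,k^2/(n\gamma^2)\}$ for these mixtures.

Three questions are not settled here: adaptation to unknown $r$, variables with different path roughness, and the grid rate for $k$ between $(nM)^\kappa$ and $\sqrt{nM}$.

# Appendix

## A Proofs

We use three standard facts.

- **(F1)** If $Z\sim N(0,S)$, then $\operatorname{Var}(Z^\top AZ)\le2\|S\|_{\rm op}^2|A|^2$.
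- **(F2)** Suppose the coordinates of a Hilbert-valued $Z$ are mean-square limits of polynomials of degree at most two in jointly Gaussian variables. Then $(\mathbb E\|Z\|^x)^{1/x}\le(x-1)(\mathbb E\|Z\|^2)^{1/2}$ for $x\ge2$. This is hypercontractivity (Janson, 1997, Chapter 5) combined with Minkowski's inequality.
- **(F3)** If two laws have Kullback–Leibler divergence $O(1)$ and their targets are at distance $d$, every estimator has squared risk $\gtrsim d^2$ under one of them (Tsybakov, 2009, Theorem 2.2).

***Proof of Proposition 3.1.*** Let $l=k\pm1$ attain $\gamma_k$, and rotate the plane of $\psi_k,\psi_l$ by an angle $\varphi$. The divergence between the original and rotated samples is
$$
\frac n2\sin^2\varphi\,\frac{(\lambda_k-\lambda_l)^2}{\lambda_k\lambda_l}=\frac n2\sin^2\varphi\ \gamma_k^2\Big(\frac1{\omega_k}+\frac1{\omega_l}\Big)^2 .
$$
Take $\sin^2\varphi=\min\{1,k^2/(n\gamma_k^2)\}$. By equivariance, $\check\psi_k$ has the same risk under both laws, so (F3) gives the claim. ∎

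***Proof of Theorem 4.1.*** The vector $(X(0),(2^{j/2}D_aX)_a)$ has covariance of bounded operator norm, by A1. The sum in (3) thus has mean $\int_0^t\Sigma+O(2^{-j})$ and, by (F1), variance $O(2^{-j})$. The Borel–Cantelli lemma gives $\hat\Sigma=\Sigma$.

Let $h^{(j)}$ be the step approximation of $h$ used in (4), whose $K$ component vanishes on diagonal cells. The level-$j$ sum has mean $\langle\theta,h^{(j)}\rangle_0$ and variance $\lesssim\|h^{(j)}\|_0^2/n$. The same bounds apply to the difference of consecutive levels, with $h^{(j+1)}-h^{(j)}$. Since $H^2$ embeds in $C^{1/2}$, we have $\|h^{(j)}-h\|_0\lesssim2^{-j/2}\|h\|_{\mathbb W}$. Hence (4) converges almost surely and in mean square, with
$$
\mathbb ET(h)=\langle\theta,h\rangle_0,\qquad\operatorname{Var}T(h)\lesssim\|h\|_0^2/n .
$$

Let $(h_j)$ be an $\alpha$-orthonormal basis of $\mathbb W^\circ$. The embedding $H^r\subset L^2$ is Hilbert–Schmidt on $\Delta$ and on $[0,1]$, so $\sum_j\|h_j\|_0^2\lesssim1/\alpha$. Thus $\hat\theta^\circ=\sum_jT(h_j)h_j$ converges and solves (5). Finally,
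$$
\langle\hat\theta-\theta,h\rangle_\alpha=T(h)-\mathbb ET(h)-\alpha\langle\theta,h\rangle_{\mathbb W}. \tag{A.1}
$$
This gives (6). Summing squares over the basis gives $\mathbb E\|\hat\theta-\theta\|_\alpha^2\lesssim1$, and so $\mathbb E\|\hat\theta-\theta\|_{\mathbb W}^2\lesssim n$. ∎

To handle both observation schemes together, put $N=n^{1/(2r)}$ and
$$
\|h\|_*^2=nM\|h_\Sigma\|^2+n\|h\|_0^2+\|h\|_{\mathbb W}^2 .
$$
For full observations we take $M=\infty$. This means that $h\in\mathbb W^\circ$, the first term is absent and $\bar\rho_k=\rho_k$. In that case, (6) and the Riesz representation theorem show that every linear functional $\ell$ satisfies
$$
\mathbb E\,\ell(\hat\theta-\theta)^2\lesssim\sup_{\|h\|_*\le1}\ell(h)^2 . \tag{A.2}
$$
Each such bounded functional of $\hat\theta-\theta$ is of the type required in (F2).

Define $\mathbf e_k=(e_k(0),e_k)=\omega_k\mathcal J\psi_k$. Then $\langle\mathbf e_k,\Gamma_\theta\mathbf e_l\rangle=\delta_{kl}$, so A2 gives
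$$
\Big\|\sum_la_l\mathbf e_l\Big\|^2\le R\sum_la_l^2,\qquad\sum_l\langle\mathbf e_l,\mathbf g\rangle^2\le R\|\mathbf g\|^2 . \tag{A.3}
$$
The definition of $e_k$ and the eigenequation read
$$
e_k'=-\omega_k\psi_k,\qquad(\psi_k(0),\psi_k')=\omega_k\Gamma_\theta\mathbf e_k . \tag{A.4}
$$
The first lemma shows that this nonlocal system is an oscillatory differential equation, up to a bounded remainder.

**Lemma A.1.** *Every interval of length one contains $O(1)$ of the $\omega_l$, counted with multiplicity. Uniformly in $k$,*
$$
\|\psi_k\|_\infty+\|e_k\|_\infty+\omega_k|e_k(0)|+\|\psi_k'-\omega_k\Sigma e_k\|\lesssim1 .
$$

*Proof.* Take a unit vector $(a_l)$ supported on the finite set $I=\{l:\omega_l\in[x,x+1]\}$, with $x\ge0$. Put $f=\sum a_l\psi_l$ and $\mathbf g=(g(0),g)=\sum a_l\mathbf e_l$. By (A.3) and (A.4),
$$
\|g'+xf\|\le1,\qquad\|\Gamma_\theta^{-1}(f(0),f')-x\mathbf g\|\lesssim1 .
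$$
Write $\Gamma_\theta=P+Q$ with $P(a,u)=(a,\Sigma u)$, so that $\Gamma_\theta^{-1}=P^{-1}-\Gamma_\theta^{-1}QP^{-1}$. Integrate by parts in $Q(f(0),\Sigma^{-1}f')$, splitting the integral of $K(s,\cdot)$ at $s$. Since $b$ and $K$ are bounded and have square-integrable derivatives on their domains, the result has norm $\lesssim\|f\|_\infty$. As $\|f\|_\infty\ge1$, we obtain
$$
x|g(0)|+\|f'-x\Sigma g\|\lesssim\|f\|_\infty .
$$

The energy $\mathcal E=|f|^2+g^\top\Sigma g$ has integral $O(1)$ and derivative
$$
\mathcal E'=2f^\top(f'-x\Sigma g)+2g^\top\Sigma(g'+xf)+g^\top\Sigma'g .
$$
Therefore
$$
\|f\|_\infty^2\le\|\mathcal E\|_\infty\le\int\mathcal E+\int|\mathcal E'|\lesssim\|f\|_\infty .
$$
It follows that $\|f\|_\infty+\|g\|_\infty\lesssim1$. Taking $f=\psi_k$ and $x=\omega_k$ proves the second claim. Maximizing each coordinate of $f(t)$ over $(a_l)$ gives $\sum_{l\in I}|\psi_l(t)|^2\lesssim1$. Integration in $t$ yields $|I|\lesssim1$. ∎

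Let $\Lambda_k(h)=\omega_k\|\Gamma_h\mathbf e_k\|$. For $i<r$, let $B_i(h)^2$ be the sum of the squared $L^2$ norms of the order-$i$ derivatives of $h_b$ and $h_K$, over their domains and over the boundaries of those domains. Add $|h_V|^2$ when $i=0$.

**Lemma A.2.** *The following bounds hold uniformly in $k$.*

*(a) $\Lambda_k(h^\circ)\lesssim\rho_k^{1/2}\|h\|_*$ and $\Lambda_k(h)\lesssim\bar\rho_k^{1/2}\|h\|_*$.*

*(b) The vector component of $\omega_k\Gamma_{h^\circ}\mathbf e_k$, and its function component at any point, have size $\lesssim(N^3/n)^{1/2}\|h\|_*$.*

*(c) $\Lambda_k(h^\circ)\lesssim B_0(h)+k^{-1}\|h\|_{\mathbb W}$, and $|h_V|+\|h_b\|_\infty+\|h_K\|_\infty\lesssim(N^2/n)^{1/2}\|h\|_*$.*

*Proof.* By density and scaling, assume that $h$ is smooth and $\|h\|_*\le1$. We use the standard Sobolev inequalities
$$
\|u\|_{H^i}\lesssim\|u\|^{1-i/r}\|u\|_{H^r}^{i/r},\qquad\|u\|_{L^2(S)}^2\lesssim\|u\|\,\|u\|_{H^1},\qquad\|u\|_\infty^2\lesssim\|u\|\,\|u\|_{H^2}.
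$$
Here $S$ is any segment in $\Delta$, or any point when the domain is $[0,1]$. They follow from their whole-space versions by Stein's extension theorem (Adams and Fournier, 2003, Chapter 5). For $u=h_b$ or $h_K$ we have $\|u\|\le N^{-r}$ and $\|u\|_{H^r}\le1$. Hence
$$
B_i(h)\lesssim N^{i+1/2-r},\qquad\|u\|_\infty+\|u\|_{H^1}\lesssim N^{1-r},\qquad\|\nabla h_K\|_{L^2(S)}\lesssim N^{3/2-r}. \tag{A.5}
$$

Drop the index $k$ and put $z=\psi'-\omega\Sigma e$. For a smooth matrix function $\phi$ on an interval $I\subset[0,1]$,
$$
\omega\int_I\phi e=[\phi\Sigma^{-1}\psi]_{\partial I}-\int_I(\phi\Sigma^{-1})'\psi-\int_I\phi\Sigma^{-1}z,\qquad
\omega\int_I\phi\psi=-[\phi e]_{\partial I}+\int_I\phi'e .
$$
Apply these identities alternately $j\le r$ times, bounding each term in $z$ by Cauchy–Schwarz. Lemma A.1 and the boundedness of $\Sigma^{-1}$ in $C^r$ give
$$
\omega\Big|\int_I\phi e\Big|\lesssim\sum_{i<j}\omega^{-i}\Big(\max_{\partial I}|\phi^{(i)}|+\|\phi^{(i)}\|_{L^2(I)}\Big)+\omega^{1-j}\|\phi^{(j)}\|_{L^2(I)} . \tag{A.6}
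$$
Use (A.6) for $h_b^\top$ on $[0,1]$, and for $h_K(s,\cdot)$ on $[0,s]$ and $[s,1]$. The remaining terms of $\Gamma_{h^\circ}\mathbf e$ contain $e(0)=O(1/\omega)$. With $j=1$, (A.5) now gives (b). Taking $L^2$ norms in $s$ instead gives
$$
\Lambda_k(h^\circ)\lesssim\sum_{i<j}k^{-i}B_i(h)+k^{1-j}\|h\|_{\mathbb W}.
$$
With $j=2$, this bound, $B_1(h)\lesssim\|h\|_{\mathbb W}$ and (A.5) give (c).

With $j=r$ and $k\ge N$, it gives $\Lambda_k(h^\circ)^2\lesssim N/n+k^{2-2r}\lesssim\rho_k$. For $k\le N$, use $\Lambda_k(h^\circ)^2\lesssim k^2\|h\|_0^2\le k^2/n=\rho_k$. Finally, $\|h_\Sigma e_k\|\lesssim\|h_\Sigma\|\le(nM)^{-1/2}$ completes (a). ∎

The next lemma measures perturbations relative to the eigenvalues, an idea developed by Jirak and Wahl (2023). Lemma A.1 lets us dispense with a gap condition. Fix $k$ and $h\in\mathbb W$, and put
$$
G_{lj}=\langle\mathbf e_l,\Gamma_h\mathbf e_j\rangle,\qquad v_l=\frac{\omega_k}{1+|\omega_l-\omega_k|},\qquad J_k=\{j:|\omega_j-\omega_k|\le2\},
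$$
$$
\eta_k^2=\sum_{l}\sum_jv_l^2G_{lj}^2,\qquad\zeta_k^2=\sum_l\sum_{j\in J_k}v_l^2G_{lj}^2 .
$$
Note that $v_l/\omega_l\le\omega_l^{-1}+(1+|\omega_l-\omega_k|)^{-1}$, and that $j\asymp k$ on $J_k$. Lemma A.1 gives
$$
|J_k|\lesssim1,\qquad\sum_lv_l^2\lesssim k^2,\qquad\sum_l(v_l/\omega_l)^2\lesssim1 . \tag{A.7}
$$
The symmetry of $G$ and (A.3) then give
$$
\zeta_k\lesssim\max_{j\in J_k}\Lambda_j(h),\qquad\eta_k^2\lesssim\sum_l(v_l/\omega_l)^2\Lambda_l(h^\circ)^2+k^2\|h_\Sigma\|^2 . \tag{A.8}
$$

**Lemma A.3.** *There is a constant $\epsilon_0>0$ with the following property. If $\eta_k\le\epsilon_0$, then $\mathcal C_{\theta+h}$ has a positive $k$th eigenvalue $\tilde\omega_k^{-2}$, and any associated unit eigenfunction $f$ satisfies*
$$
(\tilde\omega_k-\omega_k)^2+\sum_l\min\{1,(\omega_l-\omega_k)^2\}\langle f,\psi_l\rangle^2\lesssim\zeta_k^2 .
$$

*Proof.* Write $J=J_k$ and $\delta=\min(1,\omega_1/2)$. Let $0\le t\le1$, and let $f$ be a unit eigenfunction of $\mathcal C_{\theta+th}$ with eigenvalue $\mu^{-2}$, where $|\mu-\omega_k|\le\delta$. Put $f_l=\langle f,\psi_l\rangle$ and $y_l=\omega_kf_l/\omega_l$, so that $y\in\ell^2$. The eigenequation is
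$$
(\omega_l-\mu)f_l=t\,\frac{\mu^2\omega_l}{\omega_k(\omega_l+\mu)}\,(Gy)_l . \tag{A.9}
$$
Since $\mu\le3\omega_k/2$, it implies $|\omega_l-\mu|\max(|f_l|,|y_l|)\le3\omega_k|(Gy)_l|$.

For $l\notin J$ we have $|\omega_l-\mu|\ge(1+|\omega_l-\omega_k|)/3\ge1$. For $l\in J$ we have $\omega_k\le3v_l$. With $U^2=\sum_lv_l^2(Gy)_l^2<\infty$, these bounds give
$$
\|y_{J^c}\|\le9U,\qquad\sum_l\min\{1,(\omega_l-\mu)^2\}f_l^2\le81U^2 .
$$
Also $U\le\zeta_k\|y_J\|+\eta_k\|y_{J^c}\|$ and $\|y_J\|\lesssim1$. If $\epsilon_0\le1/18$, it follows that $U\lesssim\zeta_k$. Thus, for a constant $C_1$,
$$
\|y_{J^c}\|\le C_1\zeta_k,\qquad\sum_l\min\{1,(\omega_l-\mu)^2\}f_l^2\le C_1^2\zeta_k^2 . \tag{A.10}
$$

Choose $\epsilon_0$ so that also $2|J|C_1\epsilon_0<\delta$. Since $\sum f_l^2=1$ and $\zeta_k\le\eta_k$, (A.10) places $\mu$ in the set
$$
\mathcal U=\bigcup_{j\in J}[\omega_j-C_1\zeta_k,\ \omega_j+C_1\zeta_k].
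$$
The $k$th max–min value of $\mathcal C_{\theta+th}$ is continuous in $t$ and is an eigenvalue while positive. Its frequency $\mu(t)$ starts at $\omega_k$. As long as $|\mu(t)-\omega_k|\le\delta$, it stays in the connected component of $\mathcal U$ containing $\omega_k$. That component has length at most $2|J|C_1\zeta_k<\delta$, so $\mu(t)$ remains there for all $t\le1$. Hence $|\tilde\omega_k-\omega_k|\lesssim\zeta_k$. The claim follows from (A.10) at $t=1$ and the triangle inequality. ∎

***Proof of Theorem 4.2.*** Take $h=\hat\theta-\theta$. Each $G_{lj}$ is a linear functional of $h$, with $|G_{lj}|\lesssim\Lambda_j(h)/\omega_j$. Lemma A.2(a) and (A.2) give $\mathbb EG_{lj}^2\lesssim\bar\rho_k/k^2$ for all $l$ and all $j\in J_k$. By (A.7),
$$
\mathbb E\zeta_k^2\lesssim\bar\rho_k . \tag{A.11}
$$
Apply (A.2) to the point evaluations in Lemma A.2(b) and integrate. This gives $\mathbb E\Lambda_l(h^\circ)^2\lesssim N^3/n\le n^{-1/4}$ for every $l$. By (A.7) and (A.8),
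$$
\mathbb E\eta_k^2\lesssim n^{-1/4}+k^2\,\mathbb E\|h_\Sigma\|^2 . \tag{A.12}
$$
Here $h_\Sigma=0$, so (F2) with $x=8$ gives $\mathbb P(\eta_k>\epsilon_0)\lesssim1/n\le\rho_k$. Since $L_k\le2$, Lemma A.3 and (A.11) prove the first bound.

For the second bound, let $W^2=B_0(h)^2+n^{-2}\|h\|_{\mathbb W}^2$. Apply (A.2) to the point evaluations in Lemma A.2(c) and integrate. Together with Theorem 4.1, this gives $\mathbb EW^2\lesssim N^2/n$. Lemma A.2(c) also gives $\sup_{l>n}\Lambda_l(h)\lesssim W$.

By (A.8), $\zeta_k\lesssim W$ for all but $O(n)$ nonrandom indices $k$. For those indices use (A.11), the bound $\rho_k\le2N^2/n$, and (F2) with $x=2+\log n$. We obtain
$$
\mathbb E\sup_k\zeta_k^2\lesssim\mathbb EW^2+n^{2/x}x^2N^2/n\lesssim(N^2/n)\log^2n .
$$
Moreover, $\sup_k\eta_k\lesssim\sup_l\Lambda_l(h)$. Markov's inequality and (F2) give
$$
\mathbb P\Big(\sup_k\eta_k>\epsilon_0\Big)\lesssim\mathbb EW^2+\sum_{l\le n}\mathbb E\Lambda_l(h)^{16}\lesssim N^2/n+1/n .
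$$
Outside this event, Lemma A.3 applies to every $k$. Since $N^2/n=n^{-1+1/r}$, the proof is complete. ∎

***Proof of Theorem 4.3.*** The upper bound is Corollary 4.1. We carry out Steps 1–3 of the lower bound for any $M\in[1,\infty]$.

*Step 1: a base point.* Let $\mathcal N$ be the inverse of $1-d^2/dt^2$ with Neumann boundary conditions. Its kernel on $\Delta$ is $\cosh(t)\cosh(1-s)/\sinh1$. Its eigenfunctions are $\chi_0=1$ and $\chi_j=\sqrt2\cos(\pi jt)$, with frequencies $\nu_j=(1+\pi^2j^2)^{1/2}$. Put $\nu_{-1}=0$. Consecutive $\nu_j$ differ by at least one. Since $\langle f,u\rangle=F(0)u(0)+\int Fu'$,
$$
\langle f,\mathcal Nf\rangle=\sup_{u\in H^1}\frac{\langle f,u\rangle^2}{\|u\|_{H^1}^2}\asymp\|\mathcal Jf\|^2 .
$$
The range of $\mathcal J$ is dense, so $\mathcal N$ satisfies A2 for some constant.

Let $j_0=\lfloor k/p\rfloor$ and $k'=k-(p-2)j_0$. Write $k'=j+j'+1$ with $j\ge0$ and $j'-j\in\{1,2\}$, or take $j=j'=0$ if $k'=1$. Let $\theta$ describe independent variables with covariance operators $a_i^{-2}\mathcal N$, where
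$$
a_1=\frac k{\nu_j},\qquad a_2=\frac{k+2\gamma}{\nu_{j'}},\qquad a_i=\frac{2k}{\nu_{j_0-1}+\nu_{j_0}}\quad(i\ge3).
$$
For $\gamma\le1$, the $a_i$ are bounded above and below by constants depending only on $p$. Choose $R_0$ so that A1 and A2 hold with $R_0/2$, and choose $\gamma_0$ so that always $a_i\ge12\gamma_0$.

The frequencies of variable $i$ are $a_i\nu_0,a_i\nu_1,\dots$. Counting them gives $\omega_k=k$, $\omega_{k+1}=k+2\gamma$ and $\gamma_k=2\gamma$. The eigenfunctions are $\psi_k=\chi_ju_1$ and $\psi_{k+1}=\chi_{j'}u_2$, where $u_1,u_2$ are coordinate vectors. If $j\ge1$, then $\mathbf e_k$ and $\mathbf e_{k+1}$ equal $(0,\sin(\pi jt)u_1)$ and $(0,\sin(\pi j't)u_2)$ up to factors of size $\asymp1$.

*Step 2: a direction.* We find $h$ with
$$
\|h\|_*\lesssim1,\qquad k^2G_{k,k+1}(h)^2\gtrsim\bar\rho_k . \tag{A.13}
$$

First, take $\Gamma_h=\beta(\mathbf e_k\otimes\mathbf e_{k+1}+\mathbf e_{k+1}\otimes\mathbf e_k)$ with $\beta=\min(n^{-1/2},k^{-r})$. Then $h_\Sigma=0$, $\|h\|_0\lesssim\beta$, $\|h\|_{\mathbb W}\lesssim\beta k^r$ and $G_{k,k+1}\asymp\beta$. This gives the term $\min(k^2/n,k^{2-2r})$. It proves (A.13) for $k\le C_2N$, for any fixed $C_2$. Assume now that $k>C_2N$ with $C_2$ large, so that $j\ge1$, and put $\sigma=j'-j$.

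Second, fix a smooth $g$ on $[0,\infty)$ with $g(0)=1$ and $g=0$ on $[1,\infty)$. Let the only nonzero component of $h$ be
$$
h_K(s,t)=\beta\sin(\pi\sigma s)\,g(N(s-t))\,u_1u_2^\top\quad\text{on }\Delta,\qquad\beta=N^{1/2-r}.
$$
Its support has area at most $1/N$, so $\|h\|_*\lesssim1$. Two integrations by parts give
$$
\pi j'\int_0^sg(N(s-t))\sin(\pi j't)\,dt=g(Ns)-\cos(\pi j's)+O(N/k).
$$
Integrate this against $\sin(\pi js)\sin(\pi\sigma s)$ over $[0,1]$. The first term contributes $O(1/k)$, because $g(Ns)\sin(\pi\sigma s)$ has variation $O(1)$. The second contributes exactly $1/4$. For large $C_2$ we get $k^2G_{k,k+1}^2\gtrsim\beta^2=N/n$.

Third, if $M<\infty$, let the only nonzero component be
$$
h_\Sigma(t)=(nM)^{-1/2}\cos(\pi\sigma t)(u_1u_2^\top+u_2u_1^\top).
$$
Since $\int_0^1\sin(\pi jt)\sin(\pi j't)\cos(\pi\sigma t)\,dt=1/4$, this gives the term $k^2/(nM)$. The best of these directions satisfies (A.13).

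*Step 3: separation.* Put $\theta'=\theta+\epsilon h$, where $\epsilon=\epsilon_1\min\{1,\gamma\bar\rho_k^{-1/2}\}$ and $\epsilon_1$ is a small constant. Then $\theta'\in\Theta$. From now on, $G$, $\eta$ and $\zeta$ refer to $\epsilon h$. For positive indices $l\in\{k-1,k,k+1\}$, (A.8) and Lemma A.2(a) give
$$
\eta_l\lesssim\epsilon(1+\bar\rho_k)^{1/2}\lesssim\epsilon_1,\qquad\zeta_l\lesssim\epsilon\bar\rho_k^{1/2}\le\epsilon_1\gamma .
$$
By Lemma A.3, these frequencies move by at most $\gamma/2$ when $\epsilon_1$ is small. Thus $\gamma_k(\theta')\ge\gamma$.

Let $f$ be the $k$th eigenfunction under $\theta'$, and define $y$ as in Lemma A.3. That lemma and (A.10) give $|f_k|\ge1/2$ and $\sum_{l\ne k}y_l^2\lesssim\zeta_k^2/\gamma^2\lesssim\epsilon_1^2$. By (A.3) and Lemma A.2(a), row $k+1$ of $G$ has norm $\lesssim\epsilon\bar\rho_k^{1/2}/k$. By (A.13), its $k$th entry has size $\gtrsim\epsilon\bar\rho_k^{1/2}/k$. Consequently $k|(Gy)_{k+1}|\gtrsim\epsilon\bar\rho_k^{1/2}$ for small $\epsilon_1$.

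Use (A.9) with $t=1$ and $l=k+1$, where $|\omega_{k+1}-\mu|\le3\gamma$. It yields
$$
d^2(f,\psi_k)\ge f_{k+1}^2\gtrsim\epsilon^2\bar\rho_k/\gamma^2\asymp\min\{1,\bar\rho_k/\gamma^2\}.
$$

*Step 4: divergence.* The scores $\omega_l\langle X,\psi_l\rangle$ have covariance $I$ under $\theta$ and $I+G$ under $\theta'$. In the first two directions $h_\Sigma=0$, so (A.3) gives $\|G\|_{\rm HS}\lesssim\epsilon\|h\|_0\lesssim\epsilon_1n^{-1/2}$. The divergence between the two samples is then at most $n\|G\|_{\rm HS}^2\lesssim1$. Apply (F3) with $M=\infty$. ∎

***Proof of Theorem 5.1.*** *(i)* The signal part of $Z_{ia}$ is $w^{-1/2}\int\phi_a\,dX_i$, where
$$
\phi_a=\frac1q\sum_{j=(a-1)q+1}^{aq}1_{[j/m,\,(j+q)/m)} .
$$
These functions are translates of each other, take values in $[0,1]$ and have integral $w$. The support of $\phi_a$ lies in $[(a-1)w,(a+1)w]$, where $\phi_{a-1}+\phi_a+\phi_{a+1}=1$ for $2\le a\le M-2$. The signal part of $\bar Y_{i1}$ is $X_i(0)+\int\phi_0\,dX_i$, with $0\le\phi_0\le1$ supported in $[0,w]$.

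By A1 and $\tau^2/(qw)\le1$, the vector $(\bar Y_{i1},Z_{i1},\dots,Z_{i,M-1})$ has covariance of bounded operator norm. Hence (F1) gives $\operatorname{Var}\langle\mathbf T,x\rangle\lesssim|x|^2/n$ for every vector $x$.

Next we prove that, for $u\in H^r(\Delta)$ and $M\ge M_0$,
$$
\|u\|^2\lesssim\sum_{a\ge a'+2}\Big|\frac1w\iint\phi_a(s)\phi_{a'}(t)u(s,t)\Big|^2+w^{2r}\|u\|_{H^r}^2 . \tag{A.14}
$$
Extend $u$ to the plane. Cover $\Delta$, with bounded overlap, by squares $S$ of side $O(w)$, each containing the supports of an $r\times r$ array of consecutive pairs $(a,a')$ from the sum. By the Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4), there is a polynomial $P$ of degree less than $r$ with $\|u-P\|_{L^2(S)}\lesssim w^r\|u\|_{H^r(S)}$.

After rescaling by $w$, the averages of $P$ against $\phi_a\otimes\phi_{a'}/w^2$ are the values, on an $r\times r$ unit grid, of the convolution of $P$ with a probability measure of bounded support. On polynomials, this convolution is triangular with unit diagonal and bounded entries, so it has a bounded inverse. Those grid values therefore control $\|P\|_{L^2(S)}/w$. Replacing $P$ by $u$ changes each functional in (A.14) by at most $\|u-P\|_{L^2(S)}$. Summing over $S$ proves (A.14). The same argument in one dimension gives, for $j=r$ and $j=r+1$,
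$$
\|u\|^2\lesssim\sum_{a=2}^{M-2}\Big|w^{-1/2}\int\phi_au\Big|^2+w^{2j}\|u\|_{H^j}^2 . \tag{A.15}
$$

Now consider the four groups of entries of $\mathcal Ah$ given by (7).

- The third group consists of the functionals in (A.14), applied to $h_K$.
- The second and fourth groups are $w^{-1/2}\int\phi_ah_b$ and $w^{-1}\int\phi_ah_\Sigma$, up to vectors of norm $O(\|h_K\|)$. The remainder bound follows from Cauchy–Schwarz and the bounded overlap of the supports.
- The first group is $h_V+O(\|h_\Sigma\|+\|h_b\|+\|h_K\|)$.

Applying (A.14) and (A.15) in this order gives
$$
M\|h_\Sigma\|^2+\|h\|_0^2\lesssim|\mathcal Ah|^2+w^{2r}\|h\|_{\mathbb W}^2 .
$$
Since $w\le1/M\le1/N$, we obtain $\|h\|_*^2\lesssim n\|h\|_\alpha^2$, where now $\|h\|_\alpha^2=|\mathcal Ah|^2+\alpha\|h\|_{\mathbb W}^2$.

The normal equations give (A.1) with $T(h)=\langle\mathbf T,\mathcal Ah\rangle$. Thus (6) and (A.2) hold on $\mathbb W$, and (A.11) and (A.12) follow as before. Interpolation gives
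$$
|h_\Sigma(t)|^2\lesssim\|h_\Sigma\|^{2-1/(r+1)}\|h_\Sigma\|_{H^{r+1}}^{1/(r+1)}\le(nM)^{-(2r+1)/(2r+2)}\|h\|_*^2 .
$$
By (A.2), (A.12) and $k\le(nM)^\kappa$, we get $\mathbb E\eta_k^2\lesssim n^{-\delta}$ for some $\delta=\delta(r,\kappa)>0$. Then (F2) with large $x$ gives $\mathbb P(\eta_k>\epsilon_0)\lesssim1/n$. Lemma A.3 and (A.11) prove (i).

*(ii)* Use Steps 1–3 of the preceding proof. For the first two directions, sampling and adding noise cannot increase the divergence found in Step 4.

For the third direction, let $S$ and $S'$ be the covariance matrices of $(X(j/m))_{j\le m}$ under $\theta$ and $\theta'$. By A2, $-\beta S\le S'-S\le\beta S$ for some $\beta\lesssim\epsilon_1(nM)^{-1/2}$. By A1, $S$ is at most a constant times the matrix $(1+(j\wedge j')/m)_{j,j'}\otimes I_p$. Its eigenvalues therefore satisfy $s_i\lesssim m/i^2$.

For symmetric matrices, $-B\le A\le B$ implies $|A|\le|B|$, as one sees in an eigenbasis of $A$. Apply this after conjugating by $(S+\tau^2I)^{-1/2}$. For small $\epsilon_1$, the divergence is at most
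$$
n\beta^2\sum_{i\le pm}\Big(\frac{s_i}{s_i+\tau^2}\Big)^2\lesssim n\beta^2\min\{m,\sqrt m/\tau\}\lesssim1 .
$$
Now (F3) completes the proof. ∎
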